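# Optimal trajectory tracking beyond the linearizing assumption

Claude

*Autonomous unpublished manuscript*

## Summary

Löber (2016a) found by a formal expansion that optimal trajectory tracking with vanishing regularization parameter $\epsilon$ is governed by linear equations, provided that the control directions are constant and the controls act on every nonlinear equation. This paper keeps the first requirement and weakens the second. It suffices that the drift is affine modulo a larger subspace, which its own growth generates from the control directions in $r$ steps. For generic polynomial nonlinearities of odd degree at least three, one control signal is then enough.

For drifts of degree at most three and a free end point, the new condition is also necessary. If it holds and the coupling matrix obeys uniform bounds, the excess of the optimal cost over its limit is determined up to constant factors for every $C^1$ desired trajectory. For $r\ge1$ its generic order is $\epsilon^{2/(6r+1)}$. Under a rank condition, the linear limit and this generic order persist for a prescribed end point. For one constant input, $r=1$ and a free end point, the leading constant is computed.

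## 1 Introduction

A control cannot cancel a nonlinearity in an equation on which it does not act, but it can exploit it. Section 1.1 states the problem, Section 1.2 gives two examples, and Section 1.3 describes the results and earlier work.

### 1.1 Affine control systems

Consider, for $0\le t\le T$,
$$\dot x=R(x)+B(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^p. \tag{1}$$
Throughout, $R$ and $B$ are locally Lipschitz, $B(x)$ has rank $p$, and its range $W_0$ does not depend on $x$. A symmetric positive definite weight matrix $S$ defines the scalar product $\langle x,y\rangle=x^TSy$. All norms, adjoints and projectors on the state space refer to it. Let $P_0$ project onto $W_0$, and let $Q_0=1-P_0$.

A *trajectory* is a solution with $u\in L^2$. Equivalently, it is an $H^1$ curve satisfying the constraint equation $Q_0(\dot x-R(x))=0$. It is *admissible* if $x(0)=x_0$ and, in the case of a *sharp* end point, $x(T)=x_1$. Otherwise the end point is *free*. For a desired trajectory $x_d\in L^2$, let $\mathcal J(\epsilon)$ be the infimum over admissible trajectories of
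$$J_\epsilon[x]=\tfrac12\|x-x_d\|^2+\tfrac{\epsilon^2}2\|u\|^2, \tag{2}$$
where $\|\cdot\|$ is the $L^2$ norm. The *linearizing assumption* of Löber (2016a, Section 4.4; 2016b) consists of the constancy of $W_0$ and the condition
$$Q_0R(x)=Q_0(Ax+b) \tag{3}$$
for a constant matrix $A$ and a constant vector $b$.

### 1.2 Examples of affine control systems

**Example 1 (Cubic integrator).** Let $\dot x=y^3$, $\dot y=u$ and $S=1$, with zero initial state, a free end point and desired trajectory $(t,0)$. A spike of $y$ with height $M$ and width $M^{-3}$ moves $x$ by an amount of order one, but adds only $O(M^{-1})$ to $\int y^2dt$. Theorem 4 gives
$$\mathcal J(\epsilon)=\Big(\tfrac7{24}\big(\tfrac{288}5\big)^{2/7}T+o(1)\Big)\epsilon^{2/7}.$$
The optimal states therefore converge in $L^2$ to $(t,0)$, which violates $\dot x=y^3$. The outer equations that Löber derives for general systems contain this constraint, so they do not describe the limit here.

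**Example 2 (FitzHugh–Nagumo network with a common input).** For $i=1,\dots,m$, let
$$\dot x_i=a_0+a_1x_i+a_2y_i,\qquad \dot y_i=y_i-\tfrac13y_i^3-x_i+\sum_l c_{il}y_l+\beta_iu,$$
where the $|\beta_i|$ are nonzero and distinct. Condition (3) fails for $m\ge2$. Nevertheless, the limit $\epsilon\to0$ is linear, and it is the same as if every activator $y_i$ had its own control. Section 3.5 gives the rate of convergence.

### 1.3 Optimal trajectory tracking

Löber (2016a, Section 4.5.1) asks whether the linearizing assumption is necessary, and calls for rigorous error estimates. Theorem 1 proves the linear limit under a weaker assumption. Theorem 2 shows that, for cubic systems with a free end point, this assumption cannot be weakened further. Theorems 3 and 4 give the sharp estimates described in the Summary.

Cheap control of linear systems is classical (O'Malley and Jameson, 1975), and nonlinear regulators were studied by Seron et al. (1999). Guerra and Sarychev (2009) prove that the regularized infima converge for general affine systems. They introduce a degree of singularity, compute it for linear-quadratic and driftless problems, and bound it from above for commuting control fields.

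For polynomial drifts of odd degree, the chain of subspaces used below is that of Jurdjevic and Kupka (1985). The maneuver of jumping far out, waiting and jumping back is also known; see Glatt-Holtz et al. (2018) and Nersesyan (2021). These works concern the states that can be reached. Rissel and Tucsnak (2025) track whole curves for quadratic systems in the weaker relaxation metric. The complexity estimates of Jean and Prandi (2015) rest on brackets of control fields, which give no new directions here.

The contribution of this paper is to determine what such maneuvers cost in (2), with matching lower bounds, and to deduce when the tracking problem is linear.

## 2 Approximately realizable trajectories

Section 2.1 enlarges the space of control directions. Sections 2.2 and 2.3 show that the new directions can be used at arbitrarily small tracking cost. Sections 2.4 and 2.5 draw the consequences.

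### 2.1 Formalism

For a subspace $W\supset W_0$, let $P_W$ be its projector and $Q_W=1-P_W$. A vector $w$ is *generated by $W$* if there are sequences $v_\nu\in W$ and $\tau_\nu>0$ with
$$\tau_\nu(1+|v_\nu|^2)\to0,\qquad \tau_\nu Q_WR(x+v_\nu)\to Q_Ww\quad\text{locally uniformly in }x. \tag{4}$$
Every $w\in W$ is generated, with $v_\nu=0$. Let $W_{i+1}$ be the span of all $w$ such that both $w$ and $-w$ are generated by $W_i$. The *depth* $r$ is the first index with $W_{r+1}=W_r$, and we put $V=W_r$.

The projectors belonging to $W_i$ are denoted by $P_i,Q_i$, and those belonging to $V$ by $P,Q$. We set $W_{-1}=\{0\}$ and $Q_{-1}=1$. The *generalized linearizing assumption* is
$$QR(x)=Q(Ax+b). \tag{L}$$

Three observations follow from (4).

(a) If $U\supset W_0$ and $Q_UR$ is affine, then $V\subset U$. Indeed, if $W_i\subset U$, then $\tau_\nu Q_UR(v_\nu)\to0$, so $W_{i+1}\subset U$. In particular, (3) is the case $r=0$ of (L).

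(b) Suppose that $R$ agrees modulo $W_0$ with a polynomial of odd degree $d\ge3$ with leading homogeneous part $G$. Then $G(W_i)\subset W_{i+1}$, as the choice $v_\nu=\pm\nu v$, $\tau_\nu=\nu^{-d}$ shows.

(c) Call the system *cubic* if $F=Q_0R$ is a polynomial of degree at most three. Let $G$ be its homogeneous cubic part. Since $F(x+v)=G(v)+O(1+|v|^2)$ for bounded $x$,
$$W_{i+1}=W_i+\operatorname{span}G(W_i). \tag{5}$$
Consequently $Q_iG(P_{i-1}x)=0$, and
$$|Q_iF(x)|\le C(1+|x|^2)(1+|Q_{i-1}x|),\qquad i\ge0. \tag{6}$$

**Example 3 (Generic polynomial systems).** Let the first $m$ components of $R$ be polynomials of odd degree $d\ge3$, and let the others be affine. Let $B$ be one constant vector in $U=\mathbb R^m\times\{0\}$. If the $m$ vectors $B,G(B),G(G(B)),\dots$ are independent, then $V=U$ by (a) and (b), and (L) holds.

Their determinant in $U$ is a polynomial in the coefficients. It is nonzero for $B=e_1$ and $G=(0,x_1^d,\dots,x_{m-1}^d,0,\dots,0)$. Hence (L) holds with $p=1$ for an open dense set of coefficients, whereas (3) generically requires $p\ge m$.

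### 2.2 Following a curve

A family of trajectories is called *continuous* if its initial point, duration and end point depend continuously on the parameter.

**Lemma 1.** *Let $W\supset W_0$. Let $\gamma_\zeta:[0,T_\zeta]\to\mathbb R^n$ satisfy $Q_W(\dot\gamma_\zeta-R(\gamma_\zeta))=0$, where $\zeta$ ranges over a compact set and $T_\zeta>0$, $\gamma_\zeta(t)$, $\dot\gamma_\zeta(t)$ are continuous in $(t,\zeta)$. Let $\mathcal K$ be a compact set containing the $1$-neighborhood of these curves.*

*Suppose that for every $L\ge1$ and all small $h$ there is a continuous family of trajectories $\xi$, called corrections, indexed by $x\in\mathcal K$ and $w\in W$ with $|w|\le Lh$, which lead from $x$ to $x'$ with*
$$|x'-x-w|\le \tfrac12Lh,\qquad |Q_W(x'-x)|+\int(1+|\xi|^2)\,dt\le C_Lh^3. \tag{7}$$
*Then, for large $N$ and $h=1/N$, there is a continuous family of trajectories $\xi_\zeta$ on $[0,T_\zeta]$ with $\xi_\zeta(0)=\gamma_\zeta(0)$ and*
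$$\|\xi_\zeta-\gamma_\zeta\|+|\xi_\zeta(T_\zeta)-\gamma_\zeta(T_\zeta)|\le Ch.$$
*Each consists of $N$ corrections, for one fixed $L$, and $N$ arcs with $u=0$. The constants depend on the curves only through $\mathcal K$ and bounds for $|\dot\gamma_\zeta|$, $T_\zeta$ and $1/T_\zeta$.*

*Proof.* Let $C_0$ bound $|\dot\gamma_\zeta|$ and $\sup_{\mathcal K}|R|$. Put $L=1+4C_0\max T_\zeta$, $t_i=ihT_\zeta$ and $y=\xi-\gamma$. Suppose inductively that $|P_Wy(t_i)|\le Lh$ and $|Q_Wy(t_i)|\le\frac12$.

Apply the correction with $w=-P_Wy(t_i)$. It lasts at most $C_Lh^3<hT_\zeta$. Then use $u=0$ until $t_{i+1}$. For small $h$ this arc stays in $\mathcal K$, so
$$|P_Wy(t_{i+1})|\le \tfrac12Lh+2C_0hT_\zeta\le Lh.$$
On the arc, $|y|\le|Q_Wy(t_i)|+Ch$ and $|Q_W\dot y|\le C|y|$. Together with (7), this gives
$$|Q_Wy(t_{i+1})|\le(1+Ch)|Q_Wy(t_i)|+Ch^2.$$
Thus $|Q_Wy(t_i)|\le Ch$ for all $i$, which closes the induction. The arcs contribute $O(h^2)$ to $\|y\|^2$, and the corrections contribute $O(Nh^3)=O(h^2)$. Every step is continuous in $\zeta$. ∎

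### 2.3 Motion in generated directions

**Lemma 2.** *For every $i\ge0$, every compact set of pairs $(x,w)\in\mathbb R^n\times W_i$ and every $\delta>0$, there is a continuous family of trajectories $\xi$ leading from $x$ to within $\delta$ of $x+w$, with $\int(1+|\xi|^2)\,dt\le\delta$.*

With $\delta=h^3$, this supplies the corrections (7) for $W=W_i$.

*Proof.* For $i=0$, solve $\dot\xi=Q_0R(\xi)+w/\tau$ on $[0,\tau]$ with $\tau$ small.

Suppose the claim holds for $i$, and let $w$ be generated by $W_i$. We first realize the displacements $sQ_iw$, with $s$ in a compact interval of positive numbers. For $x'$ in a compact set, solve
$$z'=\tau_\nu Q_iR(v_\nu+z),\qquad z(0)=x'.$$
By (4), for large $\nu$ the solution exists up to time $s$, and $z(\sigma)=x'+\sigma Q_iw+o(1)$ uniformly. The curve $\gamma(t)=v_\nu+z(t/\tau_\nu)$, $0\le t\le s\tau_\nu$, satisfies $Q_i(\dot\gamma-R(\gamma))=0$. Moreover,
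$$\int(1+|\gamma|^2)\,dt\le C\tau_\nu(1+|v_\nu|^2)\to0.$$

Fix a large $\nu$. By the induction hypothesis, move from $x$ to a point $x'+v_\nu$ with $x'$ close to $x$. Follow $\gamma$ by Lemma 1, with parameter $(x',s)$. Then move by $-v_\nu$. The total error and the total integral are as small as desired.

Every vector of $W_{i+1}$ has the form $w_0+\sum_l c_lQ_iw_l$. Here the $\pm w_l$ are fixed generated vectors, and $w_0\in W_i$ and the $c_l$ depend linearly on the given vector. Write $c_l=(\Lambda+c_l)-\Lambda$ with $\Lambda$ large, and concatenate the corresponding moves. ∎

### 2.4 The generalized linearizing assumption

For a sharp end point we always impose Löber's rank condition, written with the new projectors:
$$\operatorname{rank}\big(QAP\,|\,QAQAP\,|\cdots|\,(QAQ)^{n-1}QAP\big)=n-\dim V. \tag{8}$$

**Theorem 1.** *Assume (L), and (8) if the end point is sharp. The $L^2$ closure of the admissible trajectories is the affine space $\mathcal L$ of all $x\in L^2$ with $Qx\in H^1$,*
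$$Q\dot x=Q(Ax+b),\qquad Qx(0)=Qx_0,$$
*and $Qx(T)=Qx_1$ in the sharp case. The point $x_O\in\mathcal L$ nearest to $x_d$ is determined by the linear equations*
$$Px_O=Px_d-PA^*\lambda,\qquad -\dot\lambda=QA^*\lambda+Q(x_O-x_d), \tag{9}$$
*where $\lambda(t)\in V^\perp$, and $\lambda(T)=0$ in the free case. Every admissible trajectory satisfies*
$$J_\epsilon[x]-\mathcal J(0)=\tfrac12\|x-x_O\|^2+\tfrac{\epsilon^2}2\|u\|^2. \tag{10}$$
*Hence $\mathcal J(\epsilon)\to\mathcal J(0)$, and $x_\epsilon\to x_O$ in $L^2$ whenever $J_\epsilon[x_\epsilon]-\mathcal J(\epsilon)\to0$.*

*Proof.* The space $\mathcal L$ is closed and contains all admissible trajectories. Conversely, let $x\in\mathcal L$. Approximate $Px$ in $L^2$ by a smooth function with the prescribed boundary values, and solve the linear equation for the $Q$ part. This gives a smooth curve $\gamma$, close to $x$ in $L^2$, with $\gamma(0)=x_0$ and $Q(\dot\gamma-R(\gamma))=0$. For a free end point, Lemmas 1 and 2 with $W=V$ finish the approximation.

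For a sharp end point, consider the smooth solutions of $Q\dot\varphi=QA\varphi$ with $\varphi(0)=0$. By (8), Kalman's criterion and the same approximation, their end values form a dense linear subspace of $\mathbb R^n$, and hence all of it. Choose such solutions $\varphi_\zeta$, linear in $\zeta\in\mathbb R^n$, with
$$\varphi_\zeta(T)=\zeta. \tag{11}$$
In particular, $\mathcal L$ is nonempty. After adding a small $\varphi_\zeta$, we may assume $\gamma(T)=x_1$.

Apply Lemma 1 to the curves $\gamma+\varphi_\zeta$, $|\zeta|\le\rho$, with error at most $\rho$. The continuous map $\zeta\mapsto\zeta+x_1-\xi_\zeta(T)$ sends this ball into itself. Brouwer's theorem gives a $\zeta$ with $\xi_\zeta(T)=x_1$. Since $\rho$ is arbitrary, the closure is $\mathcal L$. Equation (10) is now the Pythagorean theorem, and the convergence statements follow from it.

Finally, let $\lambda$ solve the second equation of (9), and let $Q\dot\varphi=QA\varphi$ with $Q\varphi(0)=0$. Integration by parts gives
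$$\int\langle x_O-x_d,\varphi\rangle\,dt+\langle\lambda(T),Q\varphi(T)\rangle=\int\langle x_O-x_d+A^*\lambda,P\varphi\rangle\,dt.$$
In the free case, $x_O$ is characterized by the vanishing of the first integral for all $\varphi$. In the sharp case, it is characterized by this integral being a linear function of $Q\varphi(T)$, which fixes $\lambda(T)$. Since $P\varphi\in L^2$ is arbitrary, both conditions are equivalent to (9). ∎

### 2.5 Necessity for cubic systems

Call the tracking problem *linear* if there is an affine map $(x_0,x_d)\mapsto x_O$, defined on $\mathbb R^n\times L^2$, such that $x_O$ is always the $L^2$ limit of a minimizing sequence for $J_0$.

**Theorem 2.** *Let the system be cubic and the end point free. The $L^2$ closure of the admissible trajectories consists of all $x\in L^2$ with $Qx$ absolutely continuous and*
$$Q\dot x=QR(x),\qquad Qx(0)=Qx_0. \tag{12}$$
*The tracking problem is linear if and only if (L) holds. In particular, if $Q_0R$ has degree at most two, Löber's condition (3) is necessary and sufficient.*

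*Proof.* Since $QG(V)=0$, the polynomial $QR(z+v)$ has degree at most two in $v\in V$. For bounded $z,z'$, therefore,
$$|QR(z+v)-QR(z'+v')|\le C(1+|v|^2)|z-z'|+C(1+|v|+|v'|)|v-v'|. \tag{13}$$
Along an $L^2$-convergent sequence of admissible trajectories, $Qx$ is uniformly bounded, by (6) with $i=r+1$ and Gronwall's inequality. By (13), $Qx$ converges uniformly, and the limit satisfies (12).

Conversely, let $x$ satisfy (12). Approximate $Px$ in $L^2$ by smooth $v$ with $v(0)=Px_0$. By (13) and Gronwall's inequality, the solution of $\dot z=QR(z+v)$, $z(0)=Qx_0$, exists on $[0,T]$ and is uniformly close to $Qx$. Lemmas 1 and 2 apply to $\gamma=z+v$.

Sufficiency of (L) is Theorem 1. Now suppose that the problem is linear. Then (12) is solvable for every $x_0$. The pairs $(x_0,x)$ satisfying (12) are exactly those for which the data $(x_0,x)$ give $x_O=x$, so they form an affine space.

Given two initial states $x_0,x_0'$, take $C^1$ solutions $\gamma,\gamma'$ starting there, as just constructed. Their average also satisfies the differential equation in (12). Evaluating it at $t=0$ gives
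$$QR\big(\tfrac12(x_0+x_0')\big)=\tfrac12\big(QR(x_0)+QR(x_0')\big).$$
Hence $QR$ is affine. If the degree is at most two, then $V=W_0$ by (5). ∎

## 3 Analytical estimates for small regularization parameter

Section 3.1 states the order of the excess cost. The lower bound is proved in Section 3.2 and the upper bound in Sections 3.3 and 3.4.

### 3.1 The order of the excess cost

Assume that the system is cubic and satisfies (L), and (8) in the sharp case. Assume further that $x_d\in C^1$ and
$$|R(x)|\le C(1+|x|^3),\qquad C^{-1}|u|\le|B(x)u|\le C|u|. \tag{14}$$
By (9), $x_O\in C^1$. Its *defect* $g=\dot x_O-R(x_O)$ takes values in $V$. Two indices between $-1$ and $r$ can be read off from $x_O$:

- $k$ is the smallest index with $g(t)\in W_k$ for all $t$.
- $j$ is the smallest index such that $W_j$ contains the jump $x_O(0)-x_0$ and, in the sharp case, the jump $x_1-x_O(T)$.

Put
$$E_{j,k}(\epsilon)=\epsilon^{1/(2j+1)}+\epsilon^{2/(6k+1)},$$
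where a term with index $-1$ is omitted.

**Theorem 3.** *Under these assumptions there are constants $c,C>0$ such that, for a free end point and small $\epsilon$,*
$$cE_{j,k}(\epsilon)\le\mathcal J(\epsilon)-\mathcal J(0)\le CE_{j,k}(\epsilon).$$
*For a sharp end point, the same lower bound and the upper bound $CE_{j,r}(\epsilon)$ hold. In both cases, $k=r$ for an open dense set of $x_d\in C^1$. If $k=r\ge1$, the excess cost has exact order $\epsilon^{2/(6r+1)}$.*

### 3.2 Lower bound

Let $x$ be admissible. Put $y=x-x_O$ and $\Delta=R(x_O+y)-R(x_O)$. Then
$$\dot y=\Delta-g+B(x)u. \tag{15}$$
By (14) and (5),
$$|\Delta|\le C(|y|+|y|^3),\qquad |Q_i\Delta|\le C\big(|y|+|y|^2+|y|^2|Q_{i-1}y|\big)\quad(i\ge0). \tag{16}$$
For an interval $I$ of length $\ell$, set
$$\eta=\int_I(|y|^2+\epsilon^2|u|^2)\,dt,\qquad m_i=\sup_I|Q_iy|.$$
We claim that, if $\ell\le\ell_0$ and $\eta\le\ell^3$, then
$$m_{i-1}\le C\big(\ell+\eta^{\,i+1/2}\epsilon^{-1/2}\big),\qquad 0\le i\le r+1. \tag{17}$$

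At some point of $I$ we have $|y|\le\ell$. Integrating $\langle y,\dot y\rangle$ from there gives
$$m_{-1}^2\le\ell^2+C\big(\eta+\eta m_{-1}^2+\sqrt{\ell\eta}+\eta/\epsilon\big).$$
For small $\ell_0$, the term $C\eta m_{-1}^2$ is absorbed on the left. This proves (17) for $i=0$. For $i\ge0$, the projector $Q_i$ removes the control from (15), and (16) gives $m_i\le C\ell+C\eta m_{i-1}$. The claim follows by induction.

*Jumps.* Let $j\ge0$. Then $Q_{j-1}y$ has a fixed nonzero value at one end of $[0,T]$. Take $I$ at that end, with $\ell$ fixed and small. By (17) with $i=j$, either $\eta>\ell^3$ or $\eta^{j+1/2}\ge c\epsilon^{1/2}$. In both cases $\eta\ge c\epsilon^{1/(2j+1)}$.

*Defect.* Let $k\ge0$. Choose an interval $I_0$ and a vector $g_0\ne0$ with $|Q_{k-1}g-g_0|\le|g_0|/2$ on $I_0$. Let $I\subset I_0$ have length $\ell=\epsilon^{1/(6k+1)}$, and suppose that $\eta\le\theta\ell^3$ with $\theta\le1$.

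The first and last thirds of $I$ each contain a point with $|y|\le\sqrt{3\theta}\,\ell$. Integrate $Q_{k-1}\dot y$ between these points. For $k\ge1$, Eqs. (16) and (17) give
$$\tfrac16|g_0|\ell\le2\sqrt{3\theta}\,\ell+C\big(\ell^2+\eta^{k+1/2}\epsilon^{-1/2}\big)\le C(\sqrt\theta+\ell)\ell.$$
For $k=0$, the same final bound follows from $m_{-1}\le C\ell$ and $\int_I|u|\,dt\le\sqrt{\ell\eta}/\epsilon\le\sqrt\theta\,\ell$.

This is impossible for a small fixed $\theta$ and small $\epsilon$. Hence each of at least $c/\ell$ disjoint intervals has $\eta>\theta\ell^3$, and their sum is at least $c\ell^2=c\epsilon^{2/(6k+1)}$. By (10), the lower bound is proved.

### 3.3 Nested spikes

The trajectories of (1) are exactly the solutions of $\dot\xi=F(\xi)+v$ with $v=P_0\dot\xi\in W_0$. For $M\ge1$ and small $\kappa>0$, an *$(i,\kappa,M)$-spike* is a trajectory starting at a point $x$ with $|x|\le M$ such that
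$$\int(1+|\xi|^2)\,dt\le C\kappa,\qquad \int|v|^2dt\le CM^4\kappa^{-4i-1}. \tag{18}$$
In this section, neither the constants nor the smallness threshold for $\kappa$ depend on $M$.

**Lemma 3.** *An $(i,\kappa,M)$-spike satisfies*
$$\int|u|^2dt\le CM^4\kappa^{-4i-1},\qquad \sup|Q_{i+1}(\xi-x)|\le C\kappa(1+|x|+\kappa M).$$

*Proof.* Integrating $\langle\xi,\dot\xi\rangle$ gives
$$\sup|\xi|^2\le M^2+C\kappa\big(1+\sup|\xi|^2\big)+CM^2\kappa^{-2i},$$
so $\sup|\xi|\le CM\kappa^{-i}$. By (14), $|u|\le C(|v|+1+|\xi|^3)$. Since $\int(1+|\xi|^6)\,dt\le CM^4\kappa^{1-4i}$, the first bound follows.

By (6), the numbers $d_l=\sup|Q_l(\xi-x)|$ satisfy $d_l\le C\kappa(1+|x|+d_{l-1})$ for $l\ge0$. Iterate this $i+2$ times, starting from $d_{-1}\le CM\kappa^{-i}$. ∎

**Lemma 4.** *For $0\le i\le r$, $M\ge1$ and small $\kappa$, there are continuous families of $(i,\kappa,M)$-spikes with the following properties.*

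*($A_i$) For $|x|,|\bar x|\le M$ with $\bar x-x\in W_i$, the spike leads from $x$ to within $C\kappa M$ of $\bar x$.*

*($B_i$) For fixed $\delta>0$, $|x|\le M$ and $w\in W_{i+1}$ with $|w|\le\kappa M$, the spike leads from $x$ to within $\delta\kappa M$ of $x+w$. Here the constants and the threshold for $\kappa$ depend on $\delta$.*

*Proof.* For ($A_0$), use $v=(\bar x-x)/\tau$ for the time $\tau=\kappa/M^2$. Since $|F|\le CM^3$ on $|\xi|\le2M$, the deviation from the straight segment is at most $C\kappa M$. The bounds (18) are immediate.

*($A_i$) implies ($B_i$).* By (5) and the oddness of $G$, there are finitely many fixed vectors $v_l\in W_i$ such that
$$w=w_0+\sum_l s_lG(v_l),\qquad w_0\in W_i,\quad s_l\ge0.$$
Here $w_0$ and the $s_l$ are continuous in $w$ and bounded by $C|w|$. Let $\Lambda\ge1$ be large and $\theta$ small. For each $l$ in turn, perform three moves:

1. Move by $\Lambda Mv_l$, using ($A_i$) with parameters $(\theta\kappa,C\Lambda M)$.
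2. Keep $v=0$ for the time $s_l(\Lambda M)^{-3}$.
3. Move by $-\Lambda Mv_l$ as in the first move.

Finally, move by $w_0$ in the same way. Each use of ($A_i$) has error $O(\theta\Lambda\kappa M)$.

During the second move, write $\xi=\Lambda Mv_l+z$. As long as $|z|\le4M$,
$$F(\xi)=(\Lambda M)^3G(v_l)+O(\Lambda^2M^3).$$
This move therefore displaces the state by $s_lG(v_l)+O(\kappa M/\Lambda)$ and contributes $O(\kappa)$ to the first integral in (18). For small $\kappa$, these estimates keep $|z|$ below $4M$ throughout.

The total error is at most $C(\theta\Lambda+1/\Lambda)\kappa M$. Choose first $\Lambda$ and then $\theta$ to make it at most $\delta\kappa M$. The number of moves is fixed, so (18) holds.

*($B_i$) implies ($A_{i+1}$).* Fix $\delta=2^{-i-2}$, and for $\nu=0,1,\dots$ put
$$H_\nu=2\delta^\nu M,\qquad \kappa_\nu=2^{-\nu}\kappa,\qquad M_\nu=H_\nu/\kappa_\nu.$$
Start at $x^{(0)}=x$. As long as $H_\nu\ge4\kappa M$, apply ($B_i$) with parameters $(\kappa_\nu,M_\nu)$ and $w=P_{i+1}(\bar x-x^{(\nu)})$. Call the end point $x^{(\nu+1)}$.

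We claim that
$$|P_{i+1}(\bar x-x^{(\nu)})|\le H_\nu,\qquad |Q_{i+1}(\bar x-x^{(\nu)})|\le C\kappa M,\qquad |x^{(\nu)}|\le4M.$$
The third bound allows the next step, because $M_\nu\ge4M$. The first bound propagates by ($B_i$). The second follows from Lemma 3, because step $\nu$ changes the $Q_{i+1}$ part by at most $C\kappa_\nu M$. For small $\kappa$, the first two bounds imply the third.

When the iteration stops, the error is $O(\kappa M)$. The bounds (18) for level $i+1$ follow from $\sum\kappa_\nu\le2\kappa$ and
$$\sum_\nu M_\nu^4\kappa_\nu^{-4i-1}\le16M^4\kappa^{-4i-5}\sum_\nu8^{-\nu}.$$
The number of steps does not depend on $x$ or $\bar x$, so the family is continuous. ∎

### 3.4 Upper bound

In the free case, put $\gamma^0=x_O$ and $k'=k$. In the sharp case, put $\gamma^0=x_O+\varphi_\zeta$ with $|\zeta|\le1$, see (11), and $k'=r$. The defect $g^0=\dot\gamma^0-R(\gamma^0)$ lies in $W_{k'}$.

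Let $\kappa=\epsilon^{1/(2j+1)}$ if $j\ge0$, and $\kappa=0$ otherwise. Let $h=1/\lceil\epsilon^{-1/(6k'+1)}\rceil$ if $k'\ge1$, and $h=0$ otherwise.

*Initial layer.* If $j\ge0$, apply ($A_j$) with fixed $M$ to move from $x_0$ toward $x_O(0)$. Then keep $u=0$ until a time $t_*=C\kappa$. By Lemma 3, the contribution to (10) is
$$O(\kappa+\epsilon^2\kappa^{-4j-1})=O(\kappa).$$
The state at time $t_*$ is within $O(\kappa)$ of $\gamma^0(t_*)$.

*Interior.* Let $\gamma$ solve $\dot\gamma=R(\gamma)+g^0$ from this state, up to time $T$ in the free case and $T-t_*$ in the sharp case. Gronwall's inequality gives $|\gamma-\gamma^0|=O(\kappa)$.

If $k'\le0$, then $\gamma$ is itself a trajectory. Its control is bounded, and vanishes if $k'=-1$.

If $k'\ge1$, follow $\gamma$ by Lemma 1 with $W=W_{k'}$. Take the corrections from ($B_{k'-1}$) with $\delta=\frac12$ and parameters $(h^3,Lh^{-2})$. By Lemma 3, they satisfy (7), and each has
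$$\epsilon^2\int|u|^2dt\le C\epsilon^2h^{1-12k'}\le Ch^3.$$

In all cases the interior contributes $O(\kappa^2+h^2+|\zeta|^2)$ to (10), with an additional $O(\epsilon^2)$ if $k'=0$.

*Terminal layer.* In the sharp case, move by $x_1-x_O(T)$ using ($A_j$), unless $j=-1$, and keep $u=0$ until $T$. This costs $O(\kappa)$. The end point is continuous in $\zeta$ and equals $x_1+\zeta+O(\kappa+h)$, uniformly for $|\zeta|\le1$. Brouwer's theorem gives a $\zeta=O(\kappa+h)$ for which it is exactly $x_1$.

Adding the contributions gives the upper bound $CE_{j,k'}(\epsilon)$.

It remains to show that $k=r$ is generic. The condition $Q_{r-1}g\not\equiv0$ is open, because $x_O$ depends continuously on $x_d$ in $C^1$. For density, choose a smooth $\varphi$ with
$$Q\dot\varphi=QA\varphi,\qquad \varphi(0)=0,\qquad \dot\varphi(0)=w\in V\setminus W_{r-1}.$$
In the sharp case, use (8) on a later subinterval to arrange $Q\varphi(T)=0$. Adding $\sigma\varphi$ to $x_d$ adds $\sigma\varphi$ to $x_O$ and $\sigma w$ to $g(0)$. This proves density.

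Finally, $2/(6r+1)<1/(2j+1)$ whenever $0\le j\le r$ and $r\ge1$. This completes the proof of Theorem 3. ∎

### 3.5 Discussion

Theorem 3 also determines the size of the error and of the control. For small $\epsilon$, minimizers exist by the direct method, since (17) bounds minimizing sequences uniformly, and hence in $H^1$. Suppose that $f(\epsilon)=\mathcal J(\epsilon)-\mathcal J(0)$ has exact order $\epsilon^\alpha$ with $\alpha<2$. For a minimizer $(x_\epsilon,u_\epsilon)$, Eq. (10) gives
$$f(\theta\epsilon)\le\tfrac12\|x_\epsilon-x_O\|^2+\tfrac12\theta^2\epsilon^2\|u_\epsilon\|^2.$$
One small and one large fixed value of $\theta$ show that both terms in (10) have order $\epsilon^\alpha$. Thus
$$\|x_\epsilon-x_O\|\asymp\epsilon^{\alpha/2},\qquad \|u_\epsilon\|\asymp\epsilon^{\alpha/2-1}.$$
For $r=j=0$ the exponent is $\alpha=1$, in agreement with Löber's boundary layers of width $\epsilon$.

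**Example 4 (Rate for the FitzHugh–Nagumo network).** In Example 2, polarization and (5) show that $W_i$ is spanned by the activator vectors $(\beta_1^l,\dots,\beta_m^l)$ with odd $l\le3^i$. By the Vandermonde determinant, $V$ is the whole activator space and
$$r=\lceil\log_3(2m-1)\rceil.$$
Condition (L) holds, and (8) holds if $a_2\ne0$. The generic excess cost has order $\epsilon^{2/7}$ for two oscillators, $\epsilon^{2/13}$ for three to five, and $\epsilon^{2/19}$ for six to fourteen.

## 4 The leading constant for a single input

For depth one and a single input, the excess cost is attained to leading order by a train of spikes with an explicit profile.

**Theorem 4.** *Under the assumptions of Section 3.1, let the end point be free, let $B$ be one constant vector, and let $r=1$. Then*
$$\lim_{\epsilon\to0}\frac{\mathcal J(\epsilon)-\mathcal J(0)}{\epsilon^{2/7}}=\frac7{24}\left(\frac{288\,|B|^5}{5\,|G(B)|^2}\right)^{2/7}\int_0^T|Q_0g(t)|^{6/7}dt, \tag{19}$$
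*where $G$ is the cubic part of $Q_0R$.*

### 4.1 The cost of one spike

Put $h=\epsilon^{1/7}$, $\beta=|B|$, $\Gamma=|G(B)|$ and $e=G(B)/\Gamma$. Write $Q_0g=q(t)e$, $s=\langle B,y\rangle/\beta$ and $z=\langle e,y\rangle$. Equation (15) gives
$$Q_0\dot y=(\Gamma\beta^{-3}s^3-q)e+\nabla F(x_O)y+O\big(|y|^2(1+|Q_0y|)\big), \tag{20}$$
$$\dot s=\beta u+O(1+|\Delta|). \tag{21}$$

The sharp inequality of Sz.-Nagy (1941) states that, for $\phi\in H^1(\mathbb R)$,
$$\tfrac12\int(\phi^2+\dot\phi^2)\,dt\ge\big(\tfrac9{10}\big)^{1/3}\Big|\int\phi^3dt\Big|^{2/3},$$
with equality for $\phi=\operatorname{sech}^2(t/2)$. After rescaling, it reads
$$\tfrac12\int_{\mathbb R}(s^2+\epsilon^2\beta^{-2}\dot s^2)\,dt\ge a|D|^{2/3},\qquad D=\frac{\Gamma}{\beta^3}\int_{\mathbb R}s^3dt,\qquad a=\Big(\frac{9\beta^5\epsilon}{10\,\Gamma^2}\Big)^{1/3}. \tag{22}$$
Define
$$\mu(q)=\inf_{D>0}\Big(\frac{D^2}{24}+\frac{a|q|}{D^{1/3}}\Big)=\frac7{24}(4a|q|)^{6/7}. \tag{23}$$
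This is the familiar lot-size balance of inventory theory. Equation (19) says that the excess cost is $\int\mu(q(t))\,dt+o(h^2)$.

### 4.2 Upper bound

Since $j\le1$, the initial layer of Section 3.4 costs $O(\epsilon^{1/3})=o(h^2)$. After it, replace $x_O$ by the curve $\gamma$ of that section. This curve has the same defect and lies at distance $o(h)$ from $x_O$. We may thus assume that $y$ vanishes initially.

Fix a positive continuous function $\sigma$. Divide the time interval into consecutive cells of length $h\sigma(t)$, where $t$ is the left end of the cell. Fix a smooth, nonnegative, compactly supported profile that attains Sz.-Nagy's bound up to a factor $1+\delta$.

In the middle of each complete cell, let $s$ be a multiple of this profile on the time scale $\epsilon/\beta$, with $D=\int_{\rm cell}q\,dt$. Let $s=0$ elsewhere. Then
$$\sup|s|=O(h^{-2}),\qquad \int s^2dt=O(h^2),\qquad \int|s|\,dt=O(h^4).$$

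Let $z_*$ be the primitive of $\Gamma\beta^{-3}s^3-q$ that vanishes initially. It is $O(h)$. In each complete cell, outside the spike and up to $o(h)$, it is an odd sawtooth of slope $-q$. Hence the primitive of $z_*$ is uniformly $o(h)$, and
$$\tfrac12\int z_*^2dt=\frac{h^2}{24}\int q^2\sigma^2dt+o(h^2).$$

Solve (20) with this $s$, and put $\omega=Q_0y-z_*e$. As long as $|\omega|\le h$, the remainder in (20) has integral $O(h^2)$. Variation of constants, with one integration by parts in the term containing $z_*$, then gives $\omega=o(h)$. This bound therefore holds on the whole interval.

By (16) and (21), $\epsilon\|u-\dot s/\beta\|=O(h^4)$. Consequently the excess cost is at most
$$\int\Big(\frac{q^2(h\sigma)^2}{24}+(1+\delta)\frac{a|q|^{2/3}}{(h\sigma)^{1/3}}\Big)dt+o(h^2).$$
Choose $\sigma$ to be optimal for $|q|+\delta$ in place of $|q|$. This choice does not depend on $\epsilon$. Letting $\delta\to0$ gives the upper bound in (19).

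### 4.3 Lower bound

Consider admissible trajectories with excess cost $O(h^2)$. Equation (17), with fixed $\ell$, gives $\sup|y|=O(h^{-5/2})$ and $\sup|Q_0y|=O(h^{-1/2})$. By (20),
$$\dot z=\Gamma\beta^{-3}s^3-q+\rho,\qquad \int|\rho|\,dt=O(h).$$
By (16) and (21), $\epsilon\|u-\dot s/\beta\|=O(h^3)$. The excess cost is therefore at least
$$\tfrac12\int(z^2+s^2+\epsilon^2\beta^{-2}\dot s^2)\,dt-O(h^4). \tag{24}$$

Fix an interval $I$ on which $|q-q_0|\le\delta$, with a constant $q_0\ne0$. Write $\mu=\mu(q_0)$, and define
$$\psi(w)=-\frac1{q_0}\int_0^w\big(\mu-\tfrac12\omega^2\big)_+\,d\omega.$$
Then $\psi=O(h^3)$, $|\psi'|\le\mu/|q_0|$, and $\psi'$ has Lipschitz constant $O(h)$.

The integrand is even and nonincreasing in $|\omega|$. Its integral over an interval of length $|D|$ is thus at most $\mu D'-D'^3/24$, where $D'=\min(|D|,\sqrt{8\mu})$. By (23),
$$|\psi(w+D)-\psi(w)|\le a|D|^{2/3}. \tag{25}$$

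Divide $I$ into cells of equal length $\ell\asymp h^2$, with left ends $\bar t_i$. In cell $i$, choose a point $t_i$ minimizing $z^2+hs^2$. Then
$$\ell\sum z(t_i)^2\le\int_Iz^2dt+O(h^3),\qquad \sum s(t_i)^2=O(h^{-1}). \tag{26}$$

Put $D_i=\Gamma\beta^{-3}\int_{t_i}^{t_{i+1}}s^3dt$. Extend $s|_{[t_i,t_{i+1}]}$ to $\mathbb R$ by exponential tails of width $\epsilon$. This changes each side of (22) by $O\big(\epsilon s(t_i)^2+\epsilon s(t_{i+1})^2\big)$. Therefore
$$\sum a|D_i|^{2/3}\le\tfrac12\int_I(s^2+\epsilon^2\beta^{-2}\dot s^2)\,dt+O(h^6). \tag{27}$$

The numbers $w_i=z(t_i)+q_0(t_i-\bar t_i)$ differ from $z(t_i)$ by $O(h^2)$. They satisfy
$$w_{i+1}-w_i=D_i-q_0\ell+\rho_i,\qquad \sum|\rho_i|\le\delta|I|+O(h).$$
By (25) and Taylor's formula,
$$\psi(w_{i+1})-\psi(w_i)\ge\ell\big(\mu-\tfrac12w_i^2\big)-a|D_i|^{2/3}-\frac{\mu|\rho_i|}{|q_0|}-Ch\ell^2.$$
The left side sums to $O(h^3)$. Using (26) and (27), we obtain
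$$\tfrac12\int_I(z^2+s^2+\epsilon^2\beta^{-2}\dot s^2)\,dt\ge\mu(q_0)\,|I|\Big(1-\frac\delta{|q_0|}\Big)-O(h^3).$$

Sum over finitely many non-overlapping intervals that cover $\{|q|\ge\delta'\}$, with $|q_0|\ge\delta'$ on each. Divide by $h^2$, and let $\epsilon$, $\delta$ and $\delta'$ tend to zero in this order. By (24), this proves the lower bound in (19). ∎

## 5 Conclusions

### 5.1 Summary

For constant control directions, the relevant projectors for unregularized tracking are those of the generated space $V$, which can be much larger than the range of $B$. If the drift is affine modulo $V$, the limit solves Löber's linear equations with these projectors. The controls needed to approach it can be different in kind. Under the assumptions of Section 3, with $k\ge1$, the control energy cannot be confined to the two boundary layers at bounded cost in tracking rate: every interval of length $\epsilon^{1/(6k+1)}$ on which $Q_{k-1}g$ stays away from zero carries a share of the excess cost, and spikes spread over the time interval attain the optimal order for a free end point or $k=r$.

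### 5.2 Outlook

Several questions remain open. Necessity of (L) and the rates are proved only for cubic systems. For a sharp end point with $k<r$, the two bounds of Theorem 3 need not have the same order. The leading constant is known only in the setting of Theorem 4. The spike trains constructed here attain the optimal cost asymptotically, but it is not shown that exact minimizers have the same fine structure.
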